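# Two-edge connected subgraphs with triangular rings: A polynomial algorithm for metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a minimum cost 2-edge connected spanning subgraph in which every edge lies on a cycle (a "ring") of at most $K$ edges. We show that it can be solved in strongly polynomial time when $K=3$, the graph is complete and the costs satisfy the triangle inequality. We first prove that some optimal network is then a tree of triangles and diamonds. Its diamonds can be chosen greedily, two at a time, by weighted matroid parity. It follows that, for $K=3$ and complete graphs, the class of all valid inequalities whose coefficients form a metric can be separated in polynomial time. The result is sharp in three directions. The problem is NP-hard for $K=3$ with costs in $\{1,2+\varepsilon\}$, for every fixed rational $\varepsilon>0$. With costs in $\{1,2\}$, it is NP-hard for every fixed $K\ge4$, and also for $K=3$ if 2-node connectivity is required.

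## 1. Introduction

A survivable network must be able to reroute the traffic of a failed link, preferably over a short detour. The strongest requirement of this kind is that every link have a detour of two links.

Given a graph $G=(V,E)$, edge costs $c\ge0$ and an integer $K\ge3$, the *2-edge connected subgraph with bounded rings problem* (2ECSBR) asks for a cheapest $F\subseteq E$ such that $(V,F)$ is 2-edge connected and each edge of $F$ lies on a cycle of $F$ with at most $K$ edges. For $K=3$, this means that $(V,F)$ is connected and is a union of triangles.

The node version of the problem was studied by Fortz, Labbé and Maffioli [7] and by Fortz and Labbé [5, 6]. It is shown in [6] to be strongly NP-hard for every fixed $K$. Fortz, Mahjoub, McCormick and Pesneau [8] gave a formulation, facets and a Branch-and-Cut algorithm for the edge version. Their test instances have rounded Euclidean costs. They solved all those with $K=3$, and none of the largest ones with $K\ge4$. They also observed that, for $K=3$, the edge version seems much easier than the node version.

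In this paper we ask whether these observations reflect a difference in complexity. We show that, for metric costs, they do. The complexity on complete graphs is as follows.

| Connectivity | Bound | Costs | Complexity |
|---|---|---|---|
| edge | $K=3$ | metric | strongly polynomial (Theorem 2) |
| edge | $K=3$ | in $\{1,2+\varepsilon\}$ | NP-hard (Theorem 4) |
| edge | fixed $K\ge4$ | in $\{1,2\}$, hence metric | NP-hard (Theorem 5) |
| node | $K=3$ | in $\{1,2\}$, hence metric | NP-hard (Theorem 6) |

The first line is our main result. We know of no earlier polynomial algorithm for 2ECSBR with a fixed bound and arbitrary metric costs. It also has a polyhedral consequence. For $K=3$, the cut inequalities, the cyclomatic inequalities and the facet defining cycle partition inequalities of [8] all have metric coefficients, and the last two classes are separated there by heuristics. We show that the class of all valid inequalities with metric coefficients can be separated exactly in polynomial time.

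Our starting point is a structure theorem in the spirit of the one proved by Monma, Munson and Pulleyblank [16] for metric networks without a ring bound. It reduces the problem to finding a cheapest spanning hypertree with hyperedges of size 3 and 4. With hyperedges of size 3 only, this is a graphic matroid parity problem (Lovász [15], Prömel and Steger [17]), whose weighted version was solved by Iwata and Kobayashi [11]. Hyperedges of size 4 make the hypertree problem NP-hard in general. The key observation is that, for the hyperedges arising here, the triangle inequality becomes the *simplex condition* that Anshelevich and Karagiozova [1] introduced for hypergraph matchings.

To exploit this condition we use a principle from the theory of general factors: it suffices to change two parities at a time. It goes back to Cornuéjols [3] and was developed for weighted problems by Dudycz and Paluch [4], Kobayashi [13] and Shao and Živný [18]; see also the recent preprint [19]. Szabó [20] treated the unweighted problem for linear matroids. The theorem of [13] assumes strong base orderability, which the graphic matroid of a complete graph lacks. We therefore give a short direct proof of the form of the principle that we need, without claiming priority for the abstract statement.

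Section 2 contains the structure theorem and Section 3 the algorithm. Section 4 deals with separation and Section 5 with the NP-hard cases. We close with some remarks in Section 6.

We end this section with some notation. From now on $G$ is a simple complete graph on $n\ge4$ nodes, costs are rational, and $c(F)=\sum_{e\in F}c_e$. A vector $c$ is *metric* if $c_{uv}\le c_{uw}+c_{wv}$ for all distinct $u,v,w$. This implies $c\ge0$, and zero entries are allowed. A *block* of a graph is a maximal connected subgraph without a cutnode. A *diamond* is a complete graph on four nodes with one edge removed. We write $\chi^A$ for the incidence vector of a set $A$, and $\triangle$ for the symmetric difference. The convex hull of the incidence vectors of the solutions of 2ECSBR is denoted by $\mathcal P(G,K)$.

## 2. Structure of optimal solutions

In Sections 2–4 we have $K=3$.

**Theorem 1.** *Let $c$ be metric, and let $F$ be an optimal solution of 2ECSBR with as few edges as possible. Then every block of $(V,F)$ is a triangle or a diamond.*

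*Proof.* Let $H=(U,F_H)$ be a block. Each triangle of $F$ lies within one block, so $H$ is 2-node connected and is a union of triangles. If $F'$ is any union of triangles on $U$ such that $(U,F')$ is connected, then $(F\setminus F_H)\cup F'$ is a solution. By the choice of $F$,

$$\text{no such } F' \text{ satisfies both } c(F')\le c(F_H) \text{ and } |F'|<|F_H|. \tag{2.1}$$

Let $\mathcal T$ be an inclusionwise minimal family of triangles of $H$ whose union connects $U$. By (2.1), this union is $F_H$. If $|\mathcal T|=1$, we are done. So suppose that $|\mathcal T|\ge2$, and hence $|U|\ge4$. Call a node a *tip* if it lies in exactly one triangle of $\mathcal T$.

We claim that each $T\in\mathcal T$ has exactly one tip. The other triangles of $\mathcal T$ form a disconnected graph on $U$, each component of which contains a node of $T$. Thus some component contains exactly one node $z$ of $T$. If this component had another node, $z$ would be a cutnode of $H$. So $z$ is a tip. If $T$ had two tips, its third node would be a cutnode of $H$. This proves the claim.

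Call the edge of $T$ opposite its tip the *base* of $T$. Let $Q$ be obtained from $H$ by deleting all tips. Its edges are exactly the bases. Deleting a node of degree two with adjacent neighbours neither disconnects a graph nor creates a cutnode. Hence $Q$ is a single edge or is 2-node connected.

Suppose that $|\mathcal T|\ge3$ and that two triangles $abu,abv\in\mathcal T$ have the same base $ab$. Replace them by the triangle $auv$, and let $F'$ be the union of the new family. Then $(U,F')$ is connected. Indeed, if $Q$ is a single edge, a third triangle has base $ab$; otherwise $Q-ab$ is connected. Moreover,

$$F'\subseteq(F_H\setminus\{bu,bv\})\cup\{uv\}\qquad\text{and}\qquad c_{uv}\le c_{bu}+c_{bv}.$$

This contradicts (2.1).

Consequently, if $Q$ is a single edge, then $|\mathcal T|=2$ and $H$ is a diamond. Suppose now that $Q$ is 2-node connected. Then $|\mathcal T|\ge3$, so each edge of $Q$ is the base of exactly one triangle. Let $ab$ be a most expensive edge of $Q$, and let $z$ be the tip of its triangle. We may assume that $c_{za}\le c_{zb}$. Choose a neighbour $a'\ne b$ of $a$ in $Q$, and replace the triangle $abz$ by $aa'z$. The union becomes

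$$F'=(F_H\setminus\{ab,zb\})\cup\{za'\},$$

which connects $U$ because $Q-ab$ is connected. Since

$$c_{za'}\le c_{za}+c_{aa'}\le c_{zb}+c_{ab},$$

this again contradicts (2.1). $\square$

A connected spanning subgraph whose blocks are triangles and diamonds will be called a *triangle-diamond tree*. If $n$ is even, it must contain a diamond. The next remark shows that many more may be needed, so that the diamonds cannot simply be enumerated.

**Remark 1.** *For every odd $k\geq 3$ there is a metric instance with $n=4k$ whose only optimal triangle-diamond tree has $k$ diamonds.*

*Proof.* Take a connected graph on $k=2t+1$ nodes whose $t$ blocks are triangles. Attach to each node a diamond containing that node and three new ones. Call the resulting graph $H$. Give its edges cost 1 and all other edges cost 2.

Let $F$ be a triangle-diamond tree. A block of $F$ on $s$ nodes costs $2(s-1)-1$ plus its number of edges outside $H$. Each block of $H$ contains at most one block of $F$. Hence $c(F)\ge2(n-1)-(t+k)=c(H)$.

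If equality holds, each block of $H$ contains a block of $F$, and any further block of $F$ has exactly one edge outside $H$. Such a block contains two adjacent edges of $H$. These can only be the two edges of a diamond of $H$ that are left over by a triangle of $F$. The block then shares two nodes with this triangle, which is impossible. So $F\subseteq H$, and therefore $F=H$. $\square$

## 3. A polynomial algorithm

### 3.1. Hypertrees

A family of subsets of $V$ is a *hyperforest* if replacing each member by a tree on its nodes gives a forest, parallel edges being counted as a cycle. It is a *spanning hypertree* if this forest is a spanning tree of $V$. Neither property depends on the trees chosen.

For a 3-set $T\subseteq V$, let $\gamma(T)$ be the cost of the triangle on $T$. For a 4-set $D$, let $\gamma(D)$ be the cost of a cheapest diamond on $D$. The node sets of the blocks of a connected graph form a spanning hypertree. Conversely, a spanning hypertree of 3-sets and 4-sets yields a triangle-diamond tree of the same cost. By Theorem 1, the metric 2ECSBR therefore amounts to finding such a hypertree of minimum $\gamma$-cost.

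For a family $S$ of 4-sets, let $\varphi(S)$ be the minimum cost of such a hypertree whose 4-sets are exactly the members of $S$. We put $\varphi(S)=+\infty$ if there is none. As $G$ is complete, $\varphi(S)$ is finite precisely when $S$ is a hyperforest and $|S|\equiv n-1\pmod 2$.

To evaluate $\varphi$, we use the following theorem of Iwata and Kobayashi [11]. *Given a matrix over a fixed finite field whose columns are partitioned into weighted pairs, one can find in strongly polynomial time a minimum weight column base that is a union of pairs, or decide that none exists.*

For a hyperforest $S$, contract all its members. For each 3-set $T$, create a pair consisting of copies of two edges of $T$, with weight $\gamma(T)$. Then $\varphi(S)-\sum_{D\in S}\gamma(D)$ is the minimum weight of a spanning tree of the contracted graph that is a union of pairs. Since graphic matroids are binary, one application of the theorem gives $\varphi(S)$ and a hypertree attaining it.

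**Algorithm 3.1** (ties are broken arbitrarily)

*Data:* a complete graph and a metric cost vector.

1. If $n$ is odd, set $S\leftarrow\emptyset$. If $n$ is even, set $S\leftarrow\{D\}$, where $D$ minimizes $\varphi(\{D\})$.
2. Find two distinct 4-sets $D,D'\notin S$ that minimize $\varphi(S\cup\{D,D'\})$.
3. If such sets exist and $\varphi(S\cup\{D,D'\})<\varphi(S)$, add them to $S$ and go to Step 2.
4. Return a triangle-diamond tree attaining $\varphi(S)$.

The triangles are recomputed at every iteration, but a diamond, once chosen, is never removed.

**Theorem 2.** *If $G$ is complete, $c$ is metric and $K=3$, then Algorithm 3.1 returns an optimal solution of 2ECSBR. It solves $O(n^9)$ weighted graphic matroid parity problems, each with $O(n^3)$ pairs, and runs in strongly polynomial time.*

A hyperforest has at most $(n-1)/3$ members of size 4. So there are $O(n)$ iterations, each evaluating $\varphi$ on $O(n^8)$ families. This gives the running time. The rest of the section proves optimality.

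### 3.2. A matroid formulation

We build a multigraph $(V,N)$ whose edges are partitioned into *classes* of size two or three, and we give each edge a weight $y$.

For each 3-set $T$, we create a class consisting of new copies of two edges of $T$, each of weight $\gamma(T)/2$.

For each 4-set $D$, write $D=\{a,b,u,v\}$, where $uv$ is the edge missing from a cheapest diamond on $D$. We create a class $R_D$ consisting of new copies of $ab$, $au$ and $av$. Their weights are the unique solution of

$$y_{ab}+y_{au}=\gamma(abu),\qquad y_{ab}+y_{av}=\gamma(abv),\qquad y_{au}+y_{av}=\gamma(auv).$$

Put $\eta_D=\gamma(D)-y(R_D)$. As $\gamma(D)=c_{ab}+c_{au}+c_{av}+c_{bu}+c_{bv}$, we obtain

$$\eta_D=\gamma(D)-\tfrac12\big(\gamma(abu)+\gamma(abv)+\gamma(auv)\big)=\tfrac12\,(c_{bu}+c_{bv}-c_{uv})\ \ge\ 0. \tag{3.1}$$

Thus the triangle inequality says that a diamond costs at least half as much as these three triangles together. This is the simplex condition of [1].

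A base $B$ of the graphic matroid of $(V,N)$ is *admissible* if it meets no class in exactly one element. For such a base, define

$$\tau(B)=\{D: R_D\subseteq B\},\qquad f(B)=y(B)+\sum_{D\in\tau(B)}\eta_D .$$

A nonempty intersection of $B$ with a class is a tree on a 3-set or a 4-set, and it contributes to $f(B)$ exactly the $\gamma$-cost of that set. Hence $B$ yields a spanning hypertree of cost $f(B)$ whose family of 4-sets is $\tau(B)$. Conversely, the classes of the members of a spanning hypertree form an admissible base of the same cost. Therefore

$$\varphi(S)=\min\{f(B): B\text{ admissible},\ \tau(B)=S\}. \tag{3.2}$$

In what follows we let $y$ and $\eta\ge0$ be arbitrary real parameters, and we take (3.2) as the definition of $\varphi$. Since $|B|=n-1$, we always have $|\tau(B)|\equiv n-1\pmod2$.

### 3.3. Adjacent bases

Let $X$ and $Y$ be bases of a matroid. A base $Z$ is *between* $X$ and $Y$ if $X\cap Y\subseteq Z\subseteq X\cup Y$. The ends of an edge of a base polytope differ in two elements. The next lemma shows that forbidding one intermediate value of a count increases this bound by at most two.

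**Lemma 1.** *Let $X\ne Y$ be bases of a matroid. For $i=1,\dots,k$, let $C_i\subseteq X\triangle Y$ and let $g_i$ be an integer with $0<g_i<|C_i|$. Let $\mathcal Z$ be the set of bases $Z$ between $X$ and $Y$ such that*

$$h_i(Z):=|(Z\triangle X)\cap C_i|\ne g_i,\qquad i=1,\dots,k. \tag{3.3}$$

*If $X$ and $Y$ are the only minimizers over $\mathcal Z$ of some affine function $w$ of the incidence vector, then $|X\triangle Y|\le2k+2$.*

*Proof.* We use induction on $k$. Let $k=0$. By the symmetric exchange property [2], there are $e\in X\setminus Y$ and $e'\in Y\setminus X$ such that $X-e+e'$ and $Y+e-e'$ are bases. Their $w$-values add up to $w(X)+w(Y)$, so both are minimizers. Thus $X-e+e'=Y$.

Now let $k\ge1$. If $W\ne W'$ are between $X$ and $Y$, then $\chi^W-\chi^{W'}$ is a multiple of $\chi^X-\chi^Y$ only when $\{W,W'\}=\{X,Y\}$. By a small perturbation of $w$ that preserves $w(X)=w(Y)$, we may therefore assume that no other two bases between $X$ and $Y$ have the same value.

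Let $\mathcal Z'$ be the set of bases between $X$ and $Y$ that satisfy (3.3) for all $i<k$. If $X$ and $Y$ are the only minimizers of $w$ over $\mathcal Z'$, we are done by induction. Otherwise, $w$ has a unique minimizer $Z$ over $\mathcal Z'\setminus\mathcal Z$, and $\Delta:=w(X)-w(Z)>0$. All members of $\mathcal Z'\setminus\mathcal Z$ satisfy $h_k=g_k$. Consider the affine functions

$$w_1=w+\Delta\,\frac{h_k}{g_k},\qquad w_2=w+\Delta\,\frac{|C_k|-h_k}{|C_k|-g_k}.$$

Both equal $w+\Delta$ on $\mathcal Z'\setminus\mathcal Z$, and both are at least $w$ on $\mathcal Z$. Since $h_k(X)=0$ and $h_k(Y)=|C_k|$, the only minimizers of $w_1$ over $\mathcal Z'$ are $X$ and $Z$. Likewise, the only minimizers of $w_2$ over $\mathcal Z'$ are $Z$ and $Y$.

For each $i<k$, exactly one of the following cases occurs.

- $h_i(Z)>g_i$. Then the $i$-th condition holds for all bases between $Z$ and $Y$. For bases between $X$ and $Z$, it is the condition of type (3.3) given by the set $C_i\cap(X\triangle Z)$ and the integer $g_i$.
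- $h_i(Z)<g_i$. Then the $i$-th condition holds for all bases between $X$ and $Z$. For bases between $Z$ and $Y$, it is the condition of type (3.3), with $Z$ in place of $X$, given by the set $C_i\cap(Z\triangle Y)$ and the integer $g_i-h_i(Z)$.

In both cases the integer lies strictly between zero and the size of the set. Let the first case occur $k_1$ times and the second $k_2$ times, so that $k_1+k_2=k-1$. We apply the induction hypothesis to $(X,Z,w_1)$ and to $(Z,Y,w_2)$, and obtain

$$|X\triangle Y|=|X\triangle Z|+|Z\triangle Y|\le(2k_1+2)+(2k_2+2)=2k+2.\qquad\square$$

**Lemma 2.** *Let $\eta\ge0$. If $X\neq Y$ are the only admissible bases minimizing $f$, then $|\tau(X)\triangle\tau(Y)|\le2$.*

*Proof.* For a class $R$, put $C=R\cap(X\triangle Y)$. Neither $X$ nor $Y$ meets $R$ in exactly one element. So if $C\ne\emptyset$, one of the following holds.

(a) $|C|=1$, and $X\cap R$ and $Y\cap R$ have sizes 2 and 3, in some order.

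(b) $|C|=2$, and neither $X\cap R$ nor $Y\cap R$ has size 3.

(c) $|C|=3$, and $X\cap R$ and $Y\cap R$ are $\emptyset$ and $R$, in some order.

The classes of types (a) and (c) are exactly the classes $R_D$ with $D\in\tau(X)\triangle\tau(Y)$.

We impose one condition (3.3) on the set $C$ of each class of type (b) or (c). For type (b) we take $g=1$. For type (c) we take $g=1$ if $X\cap R=\emptyset$, and $g=2$ otherwise. Let $k$ be the number of these conditions, and let $\mathcal Z$ be as in Lemma 1.

A base $Z\in\mathcal Z$ agrees with $X$ or with $Y$ on each class that is not of type (c). On a class $R$ of type (c) it satisfies $|Z\cap R|\ne1$. Hence $Z$ is admissible and $\tau(Z)\subseteq\tau(X)\cup\tau(Y)$. With $C_D=R_D\cap(X\triangle Y)$, define the affine function

$$w(Z)=y(Z)+\sum_{D\in\tau(X)\cap\tau(Y)}\eta_D+\sum_{D\in\tau(X)\triangle\tau(Y)}\eta_D\,\frac{|Z\cap C_D|}{|C_D|}.$$

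As $\eta\ge0$, we have $w\ge f$ on $\mathcal Z$, with equality at $X$ and $Y$. So $X$ and $Y$ are the only minimizers of $w$ over $\mathcal Z$.

Classes of types (a), (b) and (c) contribute $1$, $0$ and $1$, respectively, to $|X\triangle Y|-2k$. Lemma 1 now gives

$$|\tau(X)\triangle\tau(Y)|=|X\triangle Y|-2k\le2.\qquad\square$$

### 3.4. Proof of Theorem 2

By Theorem 1 and (3.1), it suffices to show that, for any $y$ and any $\eta\ge0$, the algorithm stops with a family $S$ that minimizes $\varphi$.

Associate with each admissible base $B$ the point $(|\tau(B)|,f(B))$ of the plane. Call $(y,\eta)$ *generic* if distinct admissible bases have distinct values of $f$, and no three of the points with distinct first coordinates are collinear. Each excluded coincidence is a linear equation in $(y,\eta)$. This equation is nontrivial, because a 0–1 vector is not a proper convex combination of two distinct 0–1 vectors. So generic parameters are dense.

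Suppose first that $(y,\eta)$ is generic. Let $B_0,\dots,B_q$ give the consecutive vertices of the lower convex hull of the points, from its leftmost vertex to its lowest one. Then $f(B_0)>\dots>f(B_q)=\min f$. Moreover, $\tau(B_j)$ is the unique minimizer of $\varphi$ among the families of its size. As $\tau(B_0)$ has zero or one member, according to the parity of $n$, it is the family chosen in Step 1.

Let $1\le j\le q$, and let $-\lambda<0$ be the slope of the hull between $B_{j-1}$ and $B_j$. These two bases are the only minimizers of $f(B)+\lambda|\tau(B)|$. This is the function $f$ for the parameters $\eta_D+\lambda\ge0$, so Lemma 2 gives

$$|\tau(B_{j-1})\triangle\tau(B_j)|\le2.$$

On the other hand, $|\tau(B_j)|-|\tau(B_{j-1})|$ is positive and even. Hence $\tau(B_j)$ is obtained from $\tau(B_{j-1})$ by adding two 4-sets. By induction, the algorithm produces $\tau(B_0),\dots,\tau(B_q)$ and then stops, as required.

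Now let $(y,\eta)$ be arbitrary, and let $S_0\subset\dots\subset S_q$ be the families produced by some run of the algorithm. Put $S_{-1}=\emptyset$ and

$$\rho_D=\begin{cases}j+1&\text{if }D\in S_j\setminus S_{j-1},\\ q+2&\text{if }D\notin S_q.\end{cases}$$

Replacing $\eta$ by $\eta+\delta\rho$ adds $\delta\sum_{D\in S}\rho_D$ to $\varphi(S)$. Each choice made in the run has a strictly smaller sum of $\rho$-values than any alternative available at that step. Thus, for all small $\delta>0$:

- each choice made in the run is the unique best one;
- each accepted pair still decreases $\varphi$ strictly;
- adding any pair to $S_q$ increases $\varphi$ strictly.

These strict inequalities, and the positivity of $\eta+\delta\rho$, survive a further small perturbation that makes the parameters generic. Hence $S_q$ minimizes $\varphi$ for parameters arbitrarily close to $(y,\eta)$. By continuity, it does so for $(y,\eta)$. $\square$

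## 4. Valid inequalities and separation

We say that an inequality $a^Tx\ge\alpha$ has *metric coefficients* if the vector $a$ is metric. This notion is unrelated to the "metric inequalities" of [7, 8].

**Theorem 3.** *Let $G$ be complete and let $\bar x\in\mathbb Q^E$. In polynomial time one can either find an inequality with metric coefficients that is valid for $\mathcal P(G,3)$ and violated by $\bar x$, or conclude that none exists.*

*Proof.* Consider the polyhedron

$$\mathcal Q=\mathcal P(G,3)+\operatorname{cone}\{\chi^{\{uw\}}+\chi^{\{wv\}}-\chi^{\{uv\}}: u,v,w\in V\text{ distinct}\}.$$

A linear function $a^Tx$ is bounded below on $\mathcal Q$ if and only if $a$ is metric. In that case it has the same minimum on $\mathcal Q$ as on $\mathcal P(G,3)$. So the valid inequalities for $\mathcal Q$ are exactly the valid inequalities for $\mathcal P(G,3)$ with metric coefficients.

We can minimize $a^Tx$ over $\mathcal Q$ in polynomial time. If $a$ is not metric, a violated triangle inequality gives an improving ray. Otherwise we apply Theorem 2. The points and rays that generate $\mathcal Q$ have entries in $\{0,\pm1\}$. For polyhedra with such a bound on the encoding length, polynomial optimization implies polynomial separation [10, Theorem 6.4.9]. $\square$

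**Remark 2.** The cut inequalities and the cyclomatic inequalities of [8] have coefficient 1 between the parts of a partition and 0 inside the parts. For $K=3$, a facet defining cycle partition inequality has four cyclically ordered parts [8, Lemma 3]. Its coefficient is 0 inside a part, 1 between consecutive parts and 2 between opposite parts. All these vectors are metric. Hence Theorem 3 finds a cutting plane whenever one of these inequalities is violated, although this plane need not belong to the same class.

## 5. NP-hard cases

We now show that each hypothesis of Theorem 2 is needed, unless P = NP. We use a form of the counting argument behind the cyclomatic inequalities [6, 8].

**Lemma 3.** *Let $F$ be a solution of 2ECSBR with bound $K$. There are cycles $R_1,\dots,R_s$ in $F$, each of length at most $K$, and integers $1\le d_i\le K-1$ with $\sum_i d_i=n-1$, with the following property. The cycle $R_i$ meets exactly $d_i+1$ components of $(V,R_1\cup\dots\cup R_{i-1})$, and at least $d_i+1$ of its edges join different components of that graph.*

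*Proof.* While the union of the chosen cycles does not connect $V$, take an edge of $F$ joining two of its components, and add a cycle of $F$ of length at most $K$ through this edge. If this cycle meets $d_i+1$ components, it leaves each of them at least once. The number of components decreases by $d_i$. $\square$

### 5.1. Almost metric costs

**Theorem 4.** *For every fixed rational $\varepsilon>0$, 2ECSBR with $K=3$ is NP-hard on complete graphs with costs in $\{1,2+\varepsilon\}$.*

*Proof.* We reduce from SAT [9]. We build a graph $H$ on the node set $V=W\cup O$.

The set $W$ consists of a node $r$ and, for each variable $i$, of three nodes $t_i,m_i,f_i$ that form a 4-cycle $r\,t_i\,m_i\,f_i$. The nodes $t_i$ and $f_i$ represent the two literals of the variable. The set $O$ is stable and contains:

- for each variable $i$, a node adjacent to $t_i,m_i$, a node adjacent to $m_i,f_i$, and a node adjacent to $r,t_i,f_i$;
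- for each clause, a node adjacent to $r$ and to the literals of the clause.

The edges of $H$ cost 1, and all other edges cost $2+\varepsilon$. Each triangle of $H$ has one node in $O$ and one edge inside $W$. We show that the formula is satisfiable if and only if there is a solution of cost at most

$$L:=|W|-1+2|O|=2(n-1)-(|W|-1).$$

Given a satisfying assignment, take all edges $t_im_i$ and $m_if_i$, and the edges from $r$ to the true literals. They form a spanning tree of $W$. Join each node of $O$, by two edges of $H$, to the ends of an edge of this tree. Every tree edge then lies in a triangle, and we have a solution of cost $L$.

Conversely, let $F$ be a solution with $c(F)\le L$. Let $c^\circ$ be obtained from $c$ by lowering the costs $2+\varepsilon$ to 2, and apply Lemma 3. The new edges of $R_i$ have $c^\circ$-cost at least $2d_i$, unless $d_i=2$ and $R_i$ is a triangle of $H$, in which case they cost $2d_i-1$. The edges that these exceptional triangles have inside $W$ form a forest. So there are at most $|W|-1$ exceptions, and $c^\circ(F)\ge L$. It follows that $F$ uses only edges of $H$ and that $|F|=L$.

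Every node of $O$ has degree at least two in $F$. Hence the set $F_W$ of edges of $F$ inside $W$ has at most $|W|-1$ members. The nodes of $O$ of degree two in $H$ force $t_im_i,m_if_i\in F_W$. For any other node $o\in O$, each triangle of $H$ through $o$ consists of $o$, $r$ and a literal. So each $F$-neighbour of $o$ other than $r$ is joined to $r$ in $F_W$.

Thus the $F$-neighbours of any node of $O$ lie in one component of $(W,F_W)$. Since $F$ is connected, $F_W$ is a spanning tree of $W$. It therefore contains exactly one of $rt_i$ and $rf_i$, and we declare the corresponding literal true. Each clause node lies in a triangle of $F$, so each clause has a true literal. $\square$

### 5.2. Longer rings

**Theorem 5.** *For every fixed $K\ge4$, 2ECSBR is NP-hard on complete graphs with costs in $\{1,2\}$.*

*Proof.* Let $k=K-1\ge3$. Kirkpatrick and Hell [12] showed that it is NP-complete to decide whether the nodes of a graph can be covered by disjoint paths with $k$ nodes each.

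The answer does not change if an edge $uv$ is replaced by a path $u\,z_1\cdots z_k\,v$. Indeed, if a cover does not use $uv$, we add the path $z_1\cdots z_k$. If it uses $uv$, we cut the path there and complete the two pieces with the new nodes.

Conversely, take a cover of the new graph in which $z_1\cdots z_k$ is not one of the paths. Then, for some $0<j<k$, one path ends with $u\,z_1\cdots z_j$ and another ends with $v\,z_k\cdots z_{j+1}$. Deleting the new nodes and adding $uv$ merges them into one path with $k$ nodes.

After subdividing every edge in this way, we may assume that the given graph $H$ has no cycle of length at most $K$. Add a node $r$. Give cost 1 to the edges of $H$ and to the edges at $r$, and cost 2 to all other edges. A cover of $H$ yields a solution of cost $K(n-1)/k$, by joining both ends of each path to $r$.

Conversely, let $F$ be a solution with $c(F)\le K(n-1)/k$. By Lemma 3,

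$$c(F)\ge|F|\ge n-1+s\ge K(n-1)/k,$$

so equality holds throughout. All edges of $F$ have cost 1, we have $s=(n-1)/k$, and each $R_i$ has length $K$. Each $R_i$ must therefore pass through $r$. Deleting $r$ gives $s$ paths with $k$ nodes each, which cover the $sk$ nodes of $H$. These paths are disjoint. $\square$

### 5.3. Node connectivity

The NP-hardness of the node version is due to Fortz and Labbé [6]. For comparison with Theorem 2, we give a proof with metric costs.

**Theorem 6.** *Finding a cheapest 2-node connected spanning subgraph in which every edge lies in a triangle is NP-hard on complete graphs with costs in $\{1,2\}$.*

*Proof.* We reduce from the Hamiltonian cycle problem in bipartite graphs, which is NP-complete [14]. Let $H$ be a bipartite graph on $p\ge4$ nodes. For each node $v$, add a node $v'$ adjacent to $v$ and to the neighbours of $v$ in $H$. Call the resulting graph $H'$. Its triangles are the triples $v'vw$ with $vw\in E(H)$. The edges of $H'$ cost 1, and all other edges cost 2. A Hamiltonian cycle $v_1\cdots v_p$ of $H$ gives a solution of cost $3p$, namely the union of the triangles $v_i'v_iv_{i+1}$.

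Conversely, let $F$ be a solution with $c(F)\le3p$. We first show that $|F|\ge3p$. In Lemma 3, let $s_j$ be the number of cycles with $d_i=j$. Then $s_1+2s_2=2p-1$, so $s_1$ is odd and

$$|F|\ge2s_1+3s_2=3p+(s_1-3)/2 .$$

Suppose that $|F|<3p$. Then $s_1=1$, $F$ is the union of the $R_i$, and the cycle with $d_i=1$ adds only two edges. This cycle adds one node to an existing block, while each of the others creates a new block. So $F$ has $s_2=p-1\ge2$ blocks, a contradiction.

Hence $|F|=3p$ and $F\subseteq E(H')$. Let $F_H=F\cap E(H)$. The $F$-neighbours of $v'$ are $v$ and some nodes $w$ with $vw\in F_H$. Therefore $F_H$ connects $V(H)$, and $|F_H|\ge p-1$. Counting edges, either all the new nodes have degree two in $F$, or exactly one has degree three and the others have degree two. Deleting the new nodes of degree two preserves 2-node connectivity.

In the first case, $F_H$ is 2-node connected and has $p$ edges, so it is a Hamiltonian cycle of $H$. In the second case, $F_H$ is a tree that becomes 2-node connected when one node is joined to a subpath $w_1vw_2$. The only leaves of this tree are then $w_1$ and $w_2$. Thus $p=3$, which is excluded. $\square$

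## 6. Concluding remarks

We have determined, for every fixed ring bound, the complexity of 2ECSBR with metric costs. It is strongly polynomial for $K=3$ and NP-hard for $K\ge4$. For $K=3$, the problem becomes NP-hard if node connectivity is required, or if the triangle inequality is relaxed by any constant factor greater than one.

Algorithm 3.1 is not meant to compete with Branch-and-Cut in its present form, and we have not implemented it. Note also that Euclidean distances remain metric when rounded up, but may fail to do so when rounded to the nearest integer.

Two questions seem natural. One is whether the best pair of diamonds can be read off from a single matroid parity computation, rather than found by enumeration. The other is to give a linear description of the polyhedron $\mathcal Q$ of Section 4, which would provide an exact relaxation for all metric instances with $K=3$.
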